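\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ws}{\mathcal{W}_{\sup}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\title{Lipschitz Stability of Trajectory Inference via an Equivalence of Path-Space and Marginal Wasserstein Distances}
\author{Claude}
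\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trajectory inference asks for the path law of a diffusion with gradient drift when only its time marginals can be sampled. The marginals are known to determine the path law, but the available stability arguments lose derivatives or a square root. We prove that in the Wasserstein metric there is no loss. For gradient diffusions on the torus with three bounded derivatives, the Wasserstein distance between two path laws, with $L^2$ cost in time, is equivalent to the time-integrated Wasserstein distance between their marginals. For the uniform cost we prove a corresponding bound with a logarithmic factor. It follows that, under any observation model, estimating the path law is no harder than estimating the marginals. From $M$ snapshots of $N$ samples each, with smoothness $s>3$ in dimension $d\ge3$, the minimax rate on path space is $(MN)^{-(s+1)/(2s+d+2)}+M^{-(s+1)/2}$. This is polynomially faster than any rate attainable for the drift. The proof builds an anticipating coupling from an explicit solution of a Poisson equation on path space.
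\end{abstract}

\section{Introduction}
Many experiments destroy the individuals that they measure. Single-cell sequencing, for example, gives independent samples of a developing population at several times and never observes a cell twice \cite{Sch19}. Trajectory inference is the problem of learning how individuals move from such snapshots. In the model of Lavenant, Zhang, Kim and Schiebinger \cite{LZKS}, an individual follows
\begin{equation}\label{eq:sde}
\mathrm{d}x_t=-\nabla\Psi(t,x_t)\dd t+\sqrt2\dd B_t,\qquad 0\le t\le1,
\end{equation}
where the potential $\Psi$ is unknown, and the target is the law $P$ of the whole path. They proved that the marginals $(P_t)$ determine $P$ and gave a consistent estimator. They left open the rate of convergence and the best way to divide samples among snapshots. Both questions depend on a stability problem: if two such diffusions have close marginals, how close are their path laws?

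The problem appears ill posed, because recovering the drift requires differentiating the marginals. A density perturbation of amplitude $a$ and wavelength $h$ moves a marginal by about $ah$ in Wasserstein distance, but changes the drift by about $a/h$. Arguments that control the path law by the $L^2$ error of the drift, through Girsanov's theorem or Gr\"onwall's inequality, pay this factor $h^{-2}$.

We show that the path law itself does not pay it. Paths of the two diffusions can be matched by small displacements that depend on both the past and the future. Up to a constant, these displacements cost no more than matching each marginal separately. Our contributions are as follows.

\paragraph{1. Lipschitz stability (\Cref{thm:main}).}
Let $P,P'$ be laws of \eqref{eq:sde} on the torus whose potentials and log-densities have three bounded derivatives, a time derivative counting as two. Then
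\begin{equation}\label{eq:intro}
\int_0^1W_2^2(P_t,P'_t)\dd t\ \le\ \inf_{x\sim P,\ x'\sim P'}\E\int_0^1\dist(x_t,x'_t)^2\dd t\ \le\ C\int_0^1W_2^2(P_t,P'_t)\dd t .
\end{equation}
The potentials may depend on time, and the dimension is arbitrary. For the cost $\sup_t\dist(x_t,x'_t)$, we obtain a bound that is linear in $\sup_tW_\infty(P_t,P'_t)$ up to logarithms. Some regularity is necessary (\Cref{prop:rough}).

\paragraph{2. A reduction to density estimation (\Cref{cor:reduction}).}
On every subclass of these laws and for every observation model, the minimax risks for the path law and for the marginals agree up to a constant. This includes irregular sampling times, dependent samples and measurement noise.

\paragraph{3. The minimax Wasserstein rate (\Cref{thm:minimax}).}
For equally spaced snapshots, H\"older smoothness $s>3$ and dimension $d\ge3$, the minimax rate for the path law is $h^{s+1}$, where $h=\max\{(MN)^{-1/(2s+d+2)},M^{-1/2}\}$. No estimator of the drift has $L^2$ error of smaller order than $h^{s-1}$.

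\subsection{Related work}
\paragraph{Trajectory inference.}
The consistency theorem of \cite{LZKS} holds on compact manifolds and has no rate. Chizat et al.\ \cite{CZHS} give an algorithm for a related entropy-minimizing estimator. Yao et al.\ \cite{YNCY} prove Hellinger rates for Gaussian-smoothed marginals, and estimation of velocity fields from snapshots is the subject of \cite{Vel}. The closest work is that of Yao, Kim and Schiebinger. They quantify the convergence of multi-marginal Schr\"odinger bridges with exact marginals \cite{YKS1}, and prove a stability bound on the torus that persists as the number of marginals grows \cite{YKS2}. It controls the relative entropy on path space by differences of velocity fields and of log-density gradients. Our bound concerns a weaker distance on path space, and its right-hand side contains no derivative of the perturbation. To our knowledge, it is the first Lipschitz bound for the path law in terms of Wasserstein distances between marginals.

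\paragraph{From marginals to joint laws.}
For Markov random fields with Lipschitz potentials, Ding, Daskalakis and Feizi \cite{DDF} bound the symmetrized relative entropy by a sum of $W_1$ distances between clique marginals. With Pinsker's inequality, this type of argument gives stability with exponent $1/2$. Alfonsi, Jourdain and Kohatsu-Higa \cite{AJK} pass from marginals to paths for a scalar diffusion and its Euler scheme, losing a factor equal to the number of grid times. Inequality \eqref{eq:intro} has exponent one for a continuum of times.

\paragraph{Adjoint equations and couplings.}
Chen, Katsoulakis and Zhang \cite{CKZ} bound the Wasserstein distance between terminal marginals by the $L^2$ drift error. They represent the solution of a backward equation probabilistically and control its gradient by synchronous coupling. \Cref{lem:poisson} applies this technique to a dynamics whose states are entire paths, namely the stochastic heat equation \cite{Fun}. Poisson equations on path space go back to Barbour's form of Stein's method \cite{Bar}, and our integration by parts formula is a covariance identity of Helffer--Sj\"ostrand type \cite{HS}. We also use the Schr\"odinger factorization \cite{Leo}, Moser's flow \cite{Mos}, and the comparison of Wasserstein distances with negative Sobolev norms \cite{Loe,Pey}, whose role in density estimation is developed in \cite{NWB}. The main new step is the bound \eqref{eq:symbol}, which has exactly the order needed to compare paths with marginals.

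\subsection{Organization}
\Cref{sec:background} fixes the model and \Cref{sec:distances} defines the distances. \Cref{sec:stability} proves the stability theorem. Its statistical consequences are in \Cref{sec:finite}, with the minimax rate proved in \Cref{sec:proofs}. \Cref{sec:conclusion} lists what remains open. The appendices contain a coupling lemma and a counterexample for rough potentials.

\section{Background}\label{sec:background}
The state space is $\T=\R^d/(2\pi\Z)^d$ with its geodesic distance and uniform probability measure $\mathrm{d}x$. The marginal density $\rho(t,\cdot)$ of \eqref{eq:sde} solves the Fokker--Planck equation, which we write as
\begin{equation}\label{eq:fp}
\partial_t\rho+\Div(\rho v)=0,\qquad v=-\nabla\Psi-\nabla\log\rho .
\end{equation}
The \emph{order} of a derivative $\partial_t^a\partial_x^\gamma$ is $2a+|\gamma|$.

\begin{definition}
$\CG(L)$ is the set of path laws of \eqref{eq:sde} for which $\Psi$, $\log\rho$ and their derivatives of order at most $3$ are continuous and bounded by $L$ on $[0,1]\times\T$.
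\end{definition}

For two laws $P,P'$ we write $\delta\rho=\rho'-\rho$, $\delta v=v'-v$, and so on. The constants $C,c>0$ depend only on $d$ and $L$, and on the smoothness $s$ where it appears. The conjugate exponent of $p$ is $p^*$, and $\Lambda(\varepsilon)=\log(e+1/\varepsilon)$.

We use two standard estimates. The kernel $p_\kappa$ of $e^{\kappa\Delta}$ on $\T$ satisfies
\begin{equation}\label{eq:heat}
\norm{\nabla^j(p_\kappa-1)}_{q^*}\le C_j\,\kappa^{-j/2-d/(2q)}e^{-\kappa/2},\qquad j\ge0,\quad 1\le q\le\infty .
\end{equation}
If $\rho$ is a marginal of a law in $\CG(L)$ and $\Div(\rho\nabla\chi)=\Div z$, the Calder\'on--Zygmund estimates \cite[Chapter 7]{GM} give
\begin{equation}\label{eq:cz}
\norm{\nabla\chi}_q\le C_q\norm z_q,\qquad \norm{\nabla\chi}_{W^{1,q}}\le C_q\norm{\nabla z}_q,\qquad 1<q<\infty .
\end{equation}

Our reference process is $X_t=\zeta+\sqrt2B_t$ for $t\in\R$. Here $B$ is a two-sided Brownian motion in $\R^d$, and $\zeta$ is independent and uniform on $[0,2\pi)^d$. Modulo $2\pi$, this is stationary Brownian motion on $\T$. A \emph{cylindrical function} is $G=G(X_{t_1},\dots,X_{t_m})$ with $G\in C^1((\T)^m)$, and $\nabla_jG$ is its gradient in the $j$th argument.

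\section{Wasserstein distances for paths and for marginals}\label{sec:distances}
\begin{definition}
For laws $P,P'$ on $C([0,1];\T)$, let
\[
\W(P,P')^2=\inf\E\int_0^1\dist(x_t,x'_t)^2\dd t,\qquad \Ws(P,P')^2=\inf\E\sup_t\dist(x_t,x'_t)^2,
\]
with infima over all couplings of $P$ and $P'$. In terms of the usual Wasserstein distances on $\T$, let
\[
\D(P,P')^2=\int_0^1W_2^2(P_t,P'_t)\dd t,\qquad \D_\infty(P,P')=\sup_tW_\infty(P_t,P'_t).
\]
\end{definition}
A coupling of paths couples each pair of marginals, so $\D\le\W\le\Ws$.

For $p\in\{2,\infty\}$ and a function $g$ of mean zero on $\T$, put
\[
|g|_{-1,p}=\sup\Big\{\int g\psi:\norm{\nabla\psi}_{p^*}\le1\Big\}=\min\{\norm u_p:g=\Div u\}.
\]
If $g$ also depends on time, $\norm g_{-1,p}$ denotes the $L^p(0,1)$ norm of $t\mapsto|g(t)|_{-1,p}$.

\begin{lemma}\label{lem:compare}
If $P,P'\in\CG(L)$, then $\norm{\delta\rho}_{-1,2}\le C\D(P,P')$ and $\norm{\delta\rho}_{-1,\infty}\le C\D_\infty(P,P')$.
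\end{lemma}
\begin{proof}
On a manifold of nonnegative Ricci curvature, densities bounded by $b$ satisfy $|\rho'-\rho|_{-1,2}\le\sqrt b\,W_2(\rho,\rho')$ \cite{Loe,Pey}. This gives the first bound.

For the second, fix $t$, let $\varepsilon=W_\infty(P_t,P'_t)$, and let $\psi_\varepsilon$ be a mollification of $\psi$ with radius $\varepsilon$. Then
\[
\int\psi\,\delta\rho\le\norm{\psi-\psi_\varepsilon}_1\norm{\delta\rho}_\infty+\varepsilon\int\sup_{|z|\le\varepsilon}|\nabla\psi_\varepsilon(x+z)|\,\rho(x)\dd x\le C\varepsilon\norm{\nabla\psi}_1,
\]
since the supremum is at most $C$ times the average of $|\nabla\psi|$ over $B(x,2\varepsilon)$.
\end{proof}

We also need negative norms in space and time together. For an open interval $J$ and a bounded vector field $g$ on $J\times\T$, define
\[
[g]_{k,p,J}=\sup\Big\{\iint g\cdot\psi:\ \psi\in C_c^\infty(J\times\T;\R^d),\ \max_{2a+|\gamma|\le k}\norm{\partial_t^a\partial_x^\gamma\psi}_{L^{p^*}}\le1\Big\}.
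\]
We omit $J$ when $J=\R$. By the product rule, multiplication by a function with bounded continuous derivatives up to order $k$ is bounded for $[\cdot]_{k,p,J}$. A derivative of order at most two is bounded from $[\cdot]_{2,p,J}$ to $[\cdot]_{4,p,J}$.

\section{Lipschitz stability on $\T$}\label{sec:stability}
\begin{theorem}[Marginals control paths]\label{thm:main}
Let $d\ge1$ and $P,P'\in\CG(L)$.
\begin{enumerate}
\item We have $\W(P,P')\le C\norm{\delta\rho}_{-1,2}$. Consequently,
\[
\D(P,P')\le\W(P,P')\le C\,\D(P,P').
\]
\item If $\norm{\delta\rho}_{-1,\infty}\le\varepsilon$ or $\D_\infty(P,P')\le\varepsilon$, then $\Ws(P,P')\le C\varepsilon\Lambda(\varepsilon)^3$.
\end{enumerate}
\end{theorem}

The proof uses three lemmas established afterwards. \Cref{lem:potential} writes both laws as Feynman--Kac measures and bounds the difference of their potentials in a norm of order $-4$. \Cref{lem:poisson} shows that this weak norm controls a displacement of paths. \Cref{lem:flux} converts a displacement into a coupling.

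\begin{proof}
By \Cref{lem:compare}, it suffices to prove the bounds involving $\delta\rho$. Let $I=[-1,2]$ and take $V,V'$ from \Cref{lem:potential}. For $\theta\in[0,1]$, put $V_\theta=V+\theta\,\delta V$ and $A_\theta=\int V_\theta(t,X_t)\dd t$. Then $P$ and $P'$ are the laws of $X|_{[0,1]}$ under the densities $e^{-A_0}$ and $e^{-A_1}$.

Let $f=\delta V-\int\delta V\dd x$ and $F=\int f(t,X_t)\dd t$. Thus $A_1-A_0=F+c_0$ for a deterministic $c_0\in\R$, and
\[
e^{-A_1}-e^{-A_0}=-H(F+c_0),\qquad H=\int_0^1e^{-A_\theta}\dd\theta\in[c,C].
\]
Let $U$ be the process associated with $f$ in \Cref{lem:poisson}. Since $\nabla f=\nabla\delta V$, \Cref{lem:potential,lem:poisson} give, in the two cases of the theorem,
\begin{equation}\label{eq:Ubounds}
\E\int_I|U_t|^2\dd t\le C\norm{\delta\rho}_{-1,2}^2,\qquad \E\sup_t|U_t|^2\le C\varepsilon^2\Lambda(\varepsilon)^6 .
\end{equation}

Let $G$ be cylindrical with times in $[0,1]$. If the time integrals in $H$ are replaced by Riemann sums, then $GH$ becomes cylindrical and the integration by parts formula \eqref{eq:ibp} applies. As $V_\theta$, $\nabla V_\theta$ and $U$ are bounded and continuous, bounded convergence gives
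\[
\E[GHF]=\sum_j\E[H\nabla_jG\cdot U_{t_j}]-\E\Big[G\int_IK_t\cdot U_t\dd t\Big],\qquad K_t=\int_0^1e^{-A_\theta}\nabla V_\theta(t,X_t)\dd\theta ,
\]
where $|K_t|\le C$. Therefore
\begin{equation}\label{eq:remainder}
\int G\dd(P'-P)=-\sum_j\E[\nabla_jG\cdot HU_{t_j}]+\E[GY],\qquad Y=\int_IK_t\cdot U_t\dd t-c_0H .
\end{equation}
Taking $G=1$ shows that $\E Y=0$. Hence $|c_0|\le C\,\E\int_I|U_t|\dd t$ and $\E Y^2\le C\,\E\int_I|U_t|^2\dd t$.

We next express the last term of \eqref{eq:remainder} through the gradient of $G$. Martingale representation gives
\[
\E\big[Y\mid\zeta,(B_t)_{0\le t\le1}\big]=y(\zeta)+\int_0^1a_t\cdot\mathrm{d}B_t,
\]
where $a$ is adapted, $\int y\dd x=0$, and $\norm y_2^2+\E\int_0^1|a_t|^2\dd t\le\E Y^2$. Integrate by parts in $\zeta$, and use the duality between the It\^o integral and the Malliavin derivative \cite[Section 1.3]{Nua}. This yields
\[
\E[GY]=\sum_j\E[\nabla_jG\cdot\widetilde U_{t_j}],\qquad \widetilde U_t=\nabla(-\Delta)^{-1}y(\zeta)+\sqrt2\int_0^ta_r\dd r ,
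\]
with $\E\sup_{t\in[0,1]}|\widetilde U_t|^2\le C\,\E Y^2$.

Thus the continuous process $Z=\widetilde U-HU$ satisfies
\begin{equation}\label{eq:flux}
\int G\dd(P'-P)=\sum_j\E[\nabla_jG\cdot Z_{t_j}]
\end{equation}
for every such $G$. Both $P$ and $P'$ have density at least $c$ with respect to the law of $X|_{[0,1]}$. By \Cref{lem:flux},
\[
\W(P,P')^2\le C\,\E\int_0^1|Z_t|^2\dd t\le C\,\E\int_I|U_t|^2\dd t,\qquad \Ws(P,P')^2\le C\,\E\sup_t|U_t|^2 .
\]
The theorem follows from \eqref{eq:Ubounds}.
\end{proof}

\begin{remark}
The gradient assumption cannot be dropped. Adding a constant drift to stationary Brownian motion on $\T$ changes the path law and leaves every marginal unchanged. Nor can the regularity assumption be dropped: \Cref{prop:rough} shows that the theorem fails for potentials that are only bounded in $C^s$ with $s<1$.
\end{remark}

\subsection{A Poisson equation on path space}
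Let $g_\tau$ be the density of $N(0,\tau)$ on $\R$, and let $X^\tau=g_\tau*X$ be the $\R^d$-valued path smoothed in time. Put $\kappa_\tau=\sqrt{\tau/\pi}$.

The formula below has the following origin. Run the stochastic heat equation $\partial_\tau u=\frac12\partial_t^2u+\sqrt2\,\dot W$ from $u(0,\cdot)=X$. Then $u(\tau,t)$ is Gaussian with mean $X^\tau_t$ and covariance $2\kappa_\tau I_d$, and two solutions with the same noise differ by a solution of the deterministic heat equation. This suggests \eqref{eq:U} as the gradient of the solution of the Poisson equation with source $F$. We verify its properties directly, so no theory of stochastic PDEs is needed.

\begin{lemma}\label{lem:poisson}
Let $f$ and $\nabla f$ be continuous on $\R\times\T$, with $\int f(t,x)\dd x=0$, $|\nabla f|\le C$, and $f=0$ for $t\notin[-\frac14,\frac54]$. Let $F=\int f(t,X_t)\dd t$ and
\begin{equation}\label{eq:U}
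U_t=\int_0^\infty\!\!\int_\R g_\tau(t-r)\,(e^{\kappa_\tau\Delta}\nabla f)(r,X^\tau_r)\dd r\dd\tau .
\end{equation}
Then $U$ is continuous, $|U_t|\le C$, and the following hold.
\begin{enumerate}
\item For every cylindrical $G$,
\begin{equation}\label{eq:ibp}
\E[GF]=\sum_j\E[\nabla_jG\cdot U_{t_j}].
\end{equation}
\item $\E\int_\R|U_t|^2\dd t\le C[\nabla f]_{4,2}^2$.
\item If $[\nabla f]_{4,\infty}\le\eta$, then $(\E\sup_t|U_t|^2)^{1/2}\le C\eta\Lambda(\eta)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\nabla f$ has spatial mean zero, \eqref{eq:heat} gives $|e^{\kappa_\tau\Delta}\nabla f|\le Ce^{-\kappa_\tau/2}$. This is integrable in $\tau$, so $U$ is bounded and continuous.

Let $a$ be an $\R^d$-valued measure on $\R$ with finite first moment and $a(\R)\in\Z^d$. Averaging over $\zeta$ and using the Brownian covariance gives
\begin{equation}\label{eq:char}
\E\exp\Big(i\int X_t\cdot a(\mathrm{d}t)\Big)=\mathbf 1_{\{a(\R)=0\}}\exp\Big(\frac12\iint|t-r|\,a(\mathrm{d}t)\cdot a(\mathrm{d}r)\Big).
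\end{equation}
Define $\Gamma_\tau=g_\tau*|\cdot|$. Then
\begin{equation}\label{eq:Gamma}
\partial_\tau\Gamma_\tau=\tfrac12\Gamma_\tau''=g_\tau,\qquad\Gamma_{2\tau}(0)=2\kappa_\tau,\qquad \Gamma_\tau(t)\ge\max\{|t|,\sqrt{2\tau/\pi}\}.
\end{equation}
Write $f_\xi(r)$, $\xi\in\Z^d$, for the spatial Fourier coefficients of $f$.

\emph{Part 1.} Trigonometric polynomials are dense in $C^1$, so we may take $G=\exp(i\sum_ja_j\cdot X_{t_j})$ with $a_j\in\Z^d$. After averaging over $\zeta$, only the mode $\xi=-\sum_ja_j$ of $f$ contributes to either side of \eqref{eq:ibp}. If $\xi=0$, both sides vanish. Otherwise, fix $r$. By \eqref{eq:char} and \eqref{eq:Gamma},
\[
m(\tau)\coloneqq\E\big[Ge^{i\xi\cdot X^\tau_r-|\xi|^2\kappa_\tau}\big]=\exp\Big(\frac12\sum_{j,k}a_j\cdot a_k|t_j-t_k|+\sum_ja_j\cdot\xi\,\Gamma_\tau(t_j-r)\Big).
\]
Since $|m(\tau)|\le e^{-\kappa_\tau}\to0$,
\[
\E[Ge^{i\xi\cdot X_r}]=-\int_0^\infty m'(\tau)\dd\tau=\sum_j\int_0^\infty(ia_j)\cdot(i\xi)\,g_\tau(t_j-r)\,m(\tau)\dd\tau .
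\]
Multiplying by $f_\xi(r)$ and integrating in $r$ proves \eqref{eq:ibp}.

\emph{Part 2.} Expand $|U_t|^2$. Distinct Fourier modes are orthogonal by \eqref{eq:char}, and equal modes give
\[
\E e^{i\xi\cdot(X^\tau_r-X^{\tau'}_{r'})}\,e^{-|\xi|^2(\kappa_\tau+\kappa_{\tau'})}=e^{-|\xi|^2\Gamma_{\tau+\tau'}(r-r')}.
\]
Also $\int g_\tau(t-r)g_{\tau'}(t-r')\dd t=g_{\tau+\tau'}(r-r')$. Hence
\[
\E\int|U_t|^2\dd t=\sum_{\xi\ne0}\iint f_\xi(r)\overline{f_\xi(r')}\int_0^\infty\!\!\int_0^\infty|\xi|^2\big(g_{\tau+\tau'}e^{-|\xi|^2\Gamma_{\tau+\tau'}}\big)(r-r')\dd\tau'\dd\tau\dd r\dd r' .
\]
This converges absolutely, by \eqref{eq:Gamma} and $\sum_\xi|\xi|^2|f_\xi(r)||f_\xi(r')|\le C$. The innermost integrand equals $-\partial_{\tau'}e^{-|\xi|^2\Gamma_{\tau+\tau'}}$. Integrating it and applying Plancherel's theorem in time, we get
\begin{equation}\label{eq:energy}
\E\int|U_t|^2\dd t=\frac1{2\pi}\sum_{\xi\ne0}\int|\widehat{f_\xi}(\omega)|^2\,\widehat k_{|\xi|^2}(\omega)\dd\omega,\qquad k_\lambda(t)=\int_0^\infty e^{-\lambda\Gamma_\tau(t)}\dd\tau .
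\end{equation}
We claim that
\begin{equation}\label{eq:symbol}
|\widehat k_\lambda(\omega)|\le\frac{C\lambda}{(\lambda^2+\omega^2)^2}.
\end{equation}
Since $k_\lambda(t)=\lambda^{-2}k_1(\lambda t)$, it is enough to take $\lambda=1$.

Let $e_\tau=e^{-\Gamma_\tau}$. By \eqref{eq:Gamma}, $e_\tau(t)\le e^{-|t|/2-c\sqrt\tau}$, which proves the claim for $|\omega|\le1$. Next, $|\Gamma_\tau'|\le1$. For $j\ge2$, the derivative $\Gamma_\tau^{(j)}=2g_\tau^{(j-2)}$ has $L^\infty$ norm $C_j\tau^{-(j-1)/2}$ and $L^1$ norm $C'_j\tau^{-(j-2)/2}$. The $n$th derivative of $e_\tau$ is a linear combination of terms $e_\tau\prod_i\Gamma_\tau^{(j_i)}$ with $j_i\ge1$ and $\sum_ij_i=n$. If all $j_i=1$, we estimate $e_\tau$ in $L^1$. Otherwise we estimate one factor with $j_i\ge2$ in $L^1$ and all other factors in $L^\infty$. This gives
\[
|\omega|^n|\widehat e_\tau(\omega)|\le\norm{e_\tau^{(n)}}_1\le C_ne^{-c\sqrt\tau}\big(1+\tau^{-(n-2)/2}\big),\qquad n\ge2 .
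\]
For $|\omega|\ge1$, take $n=2$ when $\tau\le\omega^{-2}$ and $n=6$ otherwise. Then
\[
|\widehat k_1(\omega)|\le C\omega^{-4}+C\omega^{-6}\int_{\omega^{-2}}^\infty e^{-c\sqrt\tau}(1+\tau^{-2})\dd\tau\le C\omega^{-4},
\]
which proves \eqref{eq:symbol}. It follows that
\[
\E\int|U_t|^2\dd t\le C\sum_{\xi\ne0}\int\frac{|\xi|^2|\widehat{f_\xi}(\omega)|^2}{(|\xi|^4+\omega^2)^2}\dd\omega\le C[\nabla f]_{4,2}^2 .
\]
The last step is duality and Plancherel's theorem, since $|\omega|^a|\xi|^{|\gamma|}\le C(|\xi|^4+\omega^2)$ whenever $\xi\ne0$ and $2a+|\gamma|\le4$.

\emph{Part 3.} Write $\tau=\ell^2$. Fix a smooth $\chi$ supported in $I=[-1,2]$ and equal to one on $[-\frac14,\frac54]$. The inner integral in \eqref{eq:U} is $\iint\nabla f\,\Phi\dd x\dd r$, where
\[
\Phi(r,x)=\chi(r)\,g_\tau(t-r)\,\big(p_{\kappa_\tau}(x-X^\tau_r)-1\big).
\]
Let $S_\ell=1+\sup_{r\in I}(\ell^{1/2}|\partial_rX_r^\tau|+\ell^{3/2}|\partial_r^2X_r^\tau|)$. By Brownian scaling, the supremum has the law of the supremum of $|\partial_rX^1_r|+|\partial_r^2X^1_r|$ over an interval of length $3/\ell$. These derivatives are continuous stationary Gaussian processes, so their suprema over unit intervals have Gaussian tails. A union bound gives $(\E S_\ell^4)^{1/2}\le C\Lambda(\ell)$.

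We estimate derivatives of $\Phi$ in $L^1$ using \eqref{eq:heat} with $\kappa_\tau=\ell/\sqrt\pi$. A space derivative costs $C\ell^{-1/2}$. By the chain rule, each of the first two time derivatives costs at most $C(1+\ell^{-1})S_\ell$. Thus, uniformly in $t$,
\[
\max_{2a+|\gamma|\le4}\norm{\partial_r^a\partial_x^\gamma\Phi}_{L^1}\le C(1+\ell^{-2})e^{-c\ell}S_\ell^2 .
\]
Use this bound for $\tau>\eta$, and $|\nabla f|\le C$ for $\tau\le\eta$. We obtain
\[
\sup_t|U_t|\le C\eta+C\eta\int_{\sqrt\eta}^\infty(\ell+\ell^{-1})e^{-c\ell}S_\ell^2\dd\ell .
\]
Minkowski's inequality completes the proof.
\end{proof}

\begin{remark}
To first order, tilting Brownian motion by $e^{-F}$ changes its marginal density by the Fourier multiplier $-2\lambda/(\lambda^2+\omega^2)$ applied to $f$, where $\lambda=|\xi|^2$. The squared $H^{-1}$ norm of this change has symbol $4\lambda/(\lambda^2+\omega^2)^2$. So \eqref{eq:symbol} says that moving paths costs at most a constant times moving marginals, uniformly over all frequencies in space and time.
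\end{remark}

\subsection{From marginals to Feynman--Kac potentials}
\begin{lemma}\label{lem:potential}
Each $P\in\CG(L)$ can be assigned a function $V$ on $\R\times\T$ with the following properties.
\begin{enumerate}
\item $V$ and $\nabla V$ are continuous, bounded by $C$, and zero for $t\notin[-\frac14,\frac54]$. The variable $\exp(-\int_\R V(t,X_t)\dd t)$ is a probability density under which $X|_{[0,1]}$ has law $P$.
\item For two such laws, $[\nabla\delta V]_{4,2}\le C\norm{\delta\rho}_{-1,2}$. If $\norm{\delta\rho}_{-1,\infty}\le\varepsilon$, then $[\nabla\delta V]_{4,\infty}\le C\varepsilon\Lambda(\varepsilon)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Put $\alpha=-\Psi/2$ and $\beta=\log\rho+\Psi/2$, so that $\rho=e^{\alpha+\beta}$ and $v=\nabla(\alpha-\beta)$. Equation \eqref{eq:fp} says that the two expressions
\begin{equation}\label{eq:V}
V=\partial_t\alpha+\Delta\alpha+|\nabla\alpha|^2,\qquad V=-\partial_t\beta+\Delta\beta+|\nabla\beta|^2
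\end{equation}
agree on $[0,1]$. By Girsanov's theorem and It\^o's formula, the density of $P$ with respect to the law of $X|_{[0,1]}$ is
\begin{equation}\label{eq:density}
\exp\Big(\beta(0,X_0)+\alpha(1,X_1)-\int_0^1V(t,X_t)\dd t\Big).
\end{equation}

We absorb the endpoint terms by extending the time interval. The numbers $(c_1,c_2,c_3)=(-6,16,-9)$ satisfy
\[
\sum_kc_k=1,\qquad\sum_kkc_k=-1,\qquad\sum_kc_k/k=-1 .
\]
Fix a smooth $\chi_0$ equal to one near $0$ and zero on $[\frac14,\infty)$. For $r>0$, set
\[
\alpha(1+r)=\chi_0(r)\sum_kc_k\alpha(1-kr),\qquad\beta(-r)=\chi_0(r)\sum_kc_k\beta(kr).
\]
By the first two identities, the extensions have bounded continuous derivatives up to order $3$. Define $V$ by the first expression in \eqref{eq:V} for $t\ge0$ and by the second for $t\le1$.

The process $\exp(\alpha(t,X_t)-\int_1^tV(r,X_r)\dd r)$ is a bounded martingale on $[1,2]$, and $\alpha(2)=0$. Hence
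\[
\E\Big[\exp\Big(-\int_1^\infty V(r,X_r)\dd r\Big)\,\Big|\,(X_t)_{t\le1}\Big]=e^{\alpha(1,X_1)}.
\]
The same argument in reversed time gives $e^{\beta(0,X_0)}$ for the integral over $(-\infty,0]$, conditionally on $(X_t)_{t\ge0}$. With \eqref{eq:density}, this proves the first assertion.

For the second assertion we treat two cases together:
\[
(p,q,\eta)=(2,\,2,\,\norm{\delta\rho}_{-1,2})\qquad\text{and}\qquad(p,q,\eta)=(\infty,\,2d,\,\varepsilon\Lambda(\varepsilon)).
\]

\emph{Step 2: a displacement of the marginals.} For each $t\in[0,1]$, let $\phi(t)$ be the mean-zero solution of $-\Div(\rho'\nabla\phi)=\delta\rho$. It is continuously differentiable in $t$ with values in $W^{2,q}$. We claim that
\begin{equation}\label{eq:phi}
\norm{\nabla\phi}_{L^p((0,1)\times\T)}\le C\eta .
\end{equation}
For $p=2$, this follows from \eqref{eq:cz}.

For $p=\infty$, fix $t$ and write $\delta\rho=\Div z$ with $|z|\le\varepsilon$. By \eqref{eq:cz} and the boundedness of $\delta\rho$, we have $\norm{\nabla\phi}_q\le C\min(\varepsilon,1)$. Moreover,
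\[
\Delta\phi=-\frac{\delta\rho}{\rho'}-\nabla\log\rho'\cdot\nabla\phi=-\Div\frac z{\rho'}+\Big(z\cdot\nabla\frac1{\rho'}-\nabla\log\rho'\cdot\nabla\phi\Big).
\]
The first form gives $\norm{\Delta\phi}_q\le C$. In the second, the bracket has $L^q$ norm at most $C\varepsilon$. Since $q=2d$, \eqref{eq:heat} yields
\[
\norm{\nabla\phi}_\infty\le\int_0^\infty\norm{\nabla e^{\kappa\Delta}\Delta\phi}_\infty\dd\kappa\le C\int_0^{\varepsilon^4}\kappa^{-3/4}\dd\kappa+C\varepsilon\int_{\varepsilon^4}^\infty(\kappa^{-1}+\kappa^{-3/4})e^{-\kappa/2}\dd\kappa\le C\varepsilon\Lambda(\varepsilon).
\]
This proves \eqref{eq:phi}. Put $u=-\rho'\nabla\phi$, so that $\delta\rho=\Div u$.

\emph{Step 3: the drifts.} Let $m=\int_0^1(\rho+\theta\,\delta\rho)^{-1}\dd\theta$. Then $\delta\log\rho=m\,\delta\rho=\Div(mu)-\nabla m\cdot u$, and so
\[
[\nabla\delta\log\rho]_{2,p,(0,1)}\le C\eta .
\]
Subtracting the two copies of \eqref{eq:fp} gives $\Div(\rho'\delta v)=-\partial_t\delta\rho-\Div(\delta\rho\,v)$. Differentiate the equation for $\phi$ in time and substitute. The field $w=\delta v-\partial_t\nabla\phi$ then satisfies
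\[
\Div(\rho'w)=\Div\big(\partial_t\rho'\,\nabla\phi-(\Div u)\,v\big).
\]
Fix $t$ and a smooth vector field $\psi$, and solve $\Div(\rho'\nabla\chi)=\Div\psi$. Because $w$ is a gradient,
\[
\int w\cdot\psi=\int\rho'w\cdot\nabla\chi=\int\partial_t\rho'\,\nabla\phi\cdot\nabla\chi+u\cdot\nabla(v\cdot\nabla\chi)\le C\norm{\nabla\phi}_q\norm{\nabla\psi}_{q^*}\le C\norm{\nabla\phi}_p\norm\psi_{W^{2,p^*}}.
\]
Here we used \eqref{eq:cz} and, when $p=\infty$, the embedding $W^{1,1}\subset L^{q^*}$. Integrating in time gives $[w]_{2,p,(0,1)}\le C\eta$. By \eqref{eq:phi}, the same bound holds for $\partial_t\nabla\phi$, and hence for $\delta v$. Since $2\nabla\alpha=\nabla\log\rho+v$ and $2\nabla\beta=\nabla\log\rho-v$,
\begin{equation}\label{eq:ab}
[\nabla\delta\alpha]_{2,p,(0,1)}+[\nabla\delta\beta]_{2,p,(0,1)}\le C\eta .
\end{equation}

\emph{Step 4: the potentials.} Let $\psi$ be a test field on $(0,\infty)\times\T$. A change of variables gives $\int_0^\infty\!\int\nabla\delta\alpha\cdot\psi=\int_0^1\!\int\nabla\delta\alpha\cdot\widetilde\psi$, where
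\[
\widetilde\psi(t)=\psi(t)+\sum_k\frac{c_k}k\,\chi_0\Big(\frac{1-t}k\Big)\psi\Big(1+\frac{1-t}k\Big).
\]
This field vanishes near $t=0$, and it vanishes at $t=1$ because $\sum_kc_k/k=-1$. Derivatives of order at most two contain at most one time derivative. So, by cutting off near $t=1$, we can approximate $\widetilde\psi$ in the test norm by fields compactly supported in $(0,1)$. Its test norm is at most $C$ times that of $\psi$. Thus \eqref{eq:ab} gives $[\nabla\delta\alpha]_{2,p,(0,\infty)}\le C\eta$.

On $(0,\infty)$ we have
\[
\nabla\delta V=(\partial_t+\Delta)\nabla\delta\alpha+\nabla\big(\nabla(\alpha+\alpha')\cdot\nabla\delta\alpha\big),
\]
and $\nabla(\alpha+\alpha')$ has bounded continuous derivatives up to order two. Hence $[\nabla\delta V]_{4,p,(0,\infty)}\le C\eta$. The same argument with $\beta$ gives this bound on $(-\infty,1)$. A smooth partition of unity in time gives it on $\R$.
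\end{proof}

\section{Finite-sample bounds for trajectory inference}\label{sec:finite}
\subsection{A reduction for arbitrary observation models}
Let $\CF\subset\CG(L)$, and suppose that the law of the data depends in any way on $P\in\CF$. For a distance $\mathsf d$, define the minimax risk
\[
\mathcal R(\mathsf d)=\inf_{\widehat P}\sup_{P\in\CF}\big(\E\,\mathsf d(\widehat P,P)^2\big)^{1/2}.
\]
When $\mathsf d=\D$, the estimator need only output a measurable curve of probability measures on $\T$.

\begin{corollary}\label{cor:reduction}
For every $\CF\subset\CG(L)$ and every observation model, $\mathcal R(\D)\le\mathcal R(\W)\le C\,\mathcal R(\D)$.
\end{corollary}
\begin{proof}
The first inequality follows from $\D\le\W$. For the second, take an estimated curve $\widehat\mu$ and $\epsilon>0$. In a fixed countable $\D$-dense subset of $\CF$, choose the first $\widehat P$ that minimizes $\D(\cdot,\widehat\mu)$ to within $\epsilon$. Then $\D(\widehat P,P)\le2\D(\widehat\mu,P)+\epsilon$. Apply \Cref{thm:main} and let $\epsilon\to0$.
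\end{proof}

\subsection{The minimax rate from snapshots}
Let $s>3$ be a non-integer. The parabolic H\"older norm $C^{s/2,s}$ controls the following for each derivative of order $k<s$: its supremum, its $(s-k)$-H\"older constant in $x$ if $s-k<1$, and its $(s-k)/2$-H\"older constant in $t$ if $s-k<2$. Let $\CF_s(L)\subset\CG(L)$ consist of the laws for which $\Psi$ and $\log\rho$ have norm at most $L$.

We observe independent samples $x_{m,i}\sim P_{m/M}$ for $0\le m\le M$ and $1\le i\le N$.

\begin{theorem}[Minimax rate on path space]\label{thm:minimax}
Let $d\ge3$, $L>0$, $\CF=\CF_s(L)$ and $M,N\ge1$. Put
\[
h=\max\big\{(MN)^{-1/(2s+d+2)},\,M^{-1/2}\big\}.
\]
Then
\[
ch^{s+1}\le\mathcal R(\W)\le Ch^{s+1},\qquad ch^{s+1}\le\mathcal R(\Ws)\le Ch^{s+1}\Lambda(h)^{7/2},
\]
and a single estimator attains both upper bounds. In contrast, every estimator $\widehat b$ of the drift satisfies
\[
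\sup_{P\in\CF}\big(\E\norm{\widehat b+\nabla\Psi}_{L^2((0,1)\times\T)}^2\big)^{1/2}\ge ch^{s-1}.
\]
\end{theorem}

The last bound shows that the Wasserstein rate cannot be reached by any argument that is linear in the $L^2$ drift error.

\begin{remark}
Fix a budget $n=MN$. The optimal order $n^{-(s+1)/(2s+d+2)}$ for $\W$ is attained if and only if $M\gtrsim n^{2/(2s+d+2)}$. In particular, one sample per snapshot is an optimal design up to constants, as suggested in \cite{LZKS}, although far fewer snapshots suffice.
\end{remark}

\section{Proof of \Cref{thm:minimax}}\label{sec:proofs}
\begin{proof}[Proof of the upper bounds]
Let $r=\lceil s\rceil$. If $M<r$, then $h\ge c$ and the bounds are trivial. Otherwise put $k=\max(r,\lceil Mh^2\rceil)\le M$. Since $Mh^2\ge1$, we have $k\asymp Mh^2$. Partition $[0,1]$ into intervals consisting of between $k$ and $2k$ grid steps.

On each interval, let $w_m(t)$ be the weights of the least-squares polynomial fit of degree $r$ at its grid points. They reproduce polynomials of degree at most $r$. The Gram matrices of the rescaled monomials are invertible and converge to an invertible matrix as the number of grid points grows. Therefore
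\[
|w_m(t)|\le\frac C{Mh^2},\qquad\sum_m|w_m(t)|\le C,\qquad w_m(t)=0\ \text{ if }|t-m/M|>Ch^2 .
\]
Let $K_h$ have Fourier coefficients $\vartheta(h\xi)$, where $\vartheta$ is smooth and even, equal to one on the unit ball, and zero outside the ball of radius $2$. Then $\norm{K_h}_1\le C$. Define
\[
\widehat\rho(t,x)=\sum_m\frac{w_m(t)}N\sum_iK_h(x-x_{m,i}).
\]

\emph{Bias.} By \eqref{eq:fp}, $\rho(t)=\rho(0)+\Div j(t)$ with $j(t)=-\int_0^t\rho v$. Uniformly in $x$, the field $\rho v$ has H\"older smoothness $(s-1)/2$ in time, so $j$ has smoothness $(s+1)/2$. Taylor's formula gives
\[
\Big|\sum_mw_m(t)\rho(m/M)-\rho(t)\Big|_{-1,\infty}\le\Big\|\sum_mw_m(t)j(m/M)-j(t)\Big\|_\infty\le Ch^{s+1}.
\]
Next, $\nabla\Delta^{-1}(K_{\ell/2}-K_\ell)$ is the periodization of $\ell^{1-d}\psi(\cdot/\ell)$ for a fixed Schwartz function $\psi$ whose moments all vanish. Its convolution with $\rho(t)\in C^s$ is therefore bounded by $C\ell^{s+1}$. Summing over $\ell=h,h/2,\dots$ gives $|K_h*\rho(t)-\rho(t)|_{-1,\infty}\le Ch^{s+1}$. Hence
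\[
\norm{\E\widehat\rho-\rho}_{-1,2}\le\norm{\E\widehat\rho-\rho}_{-1,\infty}\le Ch^{s+1}.
\]

\emph{Fluctuations.} Let $S=\nabla\Delta^{-1}(\widehat\rho-\E\widehat\rho)$. For $d\ge3$, summing Fourier coefficients gives
\[
\norm{\nabla\Delta^{-1}(K_h-1)}_2^2\le Ch^{2-d},\qquad\norm{\nabla\Delta^{-1}(K_h-1)}_\infty\le Ch^{1-d}.
\]
Recall that $MN\ge h^{-(2s+d+2)}$. Thus $S(t,x)$ is a sum of independent centered terms with total variance at most $C/(MNh^d)\le Ch^{2s+2}$. Each term is bounded by $C/(MNh^{d+1})\le Ch^{2s+1}$. In particular, $\E\norm S_{L^2}^2\le Ch^{2s+2}$.

On each of the at most $h^{-2}$ intervals, $S$ is a polynomial of degree at most $r$ in $t$ and a trigonometric polynomial of degree at most $2/h$ in $x$. By the derivative inequalities of Markov and Bernstein, its supremum there is at most twice its maximum over a fixed grid of $Ch^{-d}$ points. Bernstein's concentration inequality and a union bound give $\E\norm S_{L^\infty}^2\le Ch^{2s+2}\Lambda(h)$.

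\emph{Projection.} Put $\norm g_\star=\norm g_{-1,2}+\Lambda(h)^{-1/2}\norm g_{-1,\infty}$. We have shown that $\E\norm{\widehat\rho-\rho}_\star^2\le Ch^{2s+2}$. Fix a countable subset of $\CF$ whose marginal densities are uniformly dense among those of $\CF$. Let $\widehat P$ be its first element whose density $\widetilde\rho$ minimizes $\norm{\widetilde\rho-\widehat\rho}_\star$ to within $h^{s+1}$. Then $\E\norm{\widetilde\rho-\rho}_\star^2\le Ch^{2s+2}$.

Both upper bounds now follow from \Cref{thm:main}. For the second, we use $\varepsilon\Lambda(\varepsilon)^3\le C(\varepsilon+h^{s+1})\Lambda(h)^3$, which holds for all $\varepsilon>0$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Put $h_0=(MN)^{-1/(2s+d+2)}$, $k=\lceil Mh_0^2\rceil$ and $\ell=\sqrt{k/M}$. Then $h\le\ell\le\min(1,\sqrt2h)$. Choose $K\ge c\ell^{-d-2}$ disjoint cylinders $(t_j,t_j+\ell^2)\times B(x_j,\ell)$ in $(0,1)\times\T$, with each $t_j$ a multiple of $\ell^2$.

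Let $\psi\ne0$ be smooth, radial in $x$, and compactly supported in $(0,1)\times\{\frac12<|x|<1\}$. Set $\psi_j(t,x)=\psi((t-t_j)/\ell^2,(x-x_j)/\ell)$. For a small constant $a>0$ and $\theta\in\{0,1\}^K$, define
\[
\rho_\theta=1+a\ell^{s+2}\sum_j\theta_j\Delta\psi_j,\qquad v_\theta=-\frac{a\ell^{s+2}}{\rho_\theta}\sum_j\theta_j\nabla\partial_t\psi_j .
\]
Then $\partial_t\rho_\theta+\Div(\rho_\theta v_\theta)=0$. The field $v_\theta$ is radial in each cylinder, so $v_\theta=\nabla S_\theta$ for a function $S_\theta$ compactly supported in the cylinders. Put $\Psi_\theta=-S_\theta-\log\rho_\theta$. By \eqref{eq:fp}, the diffusion $P_\theta$ with this potential and uniform initial law has marginals $\rho_\theta$.

In the rescaled variables of a cylinder, $S_\theta$ and $\log\rho_\theta$ are $a\ell^s$ times compactly supported functions whose derivatives of each order are bounded uniformly in $\ell$ and in small $a$. Their $C^{s/2,s}$ norms are therefore at most $Ca$. Hence $P_\theta\in\CF_s(L)$ for small $a$.

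Let $\mathrm H$ denote Hamming distance. By \Cref{lem:compare} and the disjointness of the supports,
\begin{equation}\label{eq:sep}
\W(P_\theta,P_{\theta'})^2\ge c\norm{\rho_\theta-\rho_{\theta'}}_{-1,2}^2\ge ca^2\ell^{2s+2}\,\ell^{d+2}\,\mathrm H(\theta,\theta').
\end{equation}
In cylinder $j$ the drift equals $\theta_ja\ell^{s-1}\nabla(\Delta\psi-\partial_t\psi)/\rho_\theta$, with the numerator evaluated in the rescaled variables. The field $\nabla(\Delta\psi-\partial_t\psi)$ is not identically zero, because the heat equation has no nonzero compactly supported solution. Thus
\begin{equation}\label{eq:sep2}
\norm{\nabla\Psi_\theta-\nabla\Psi_{\theta'}}_{L^2}^2\ge ca^2\ell^{2s-2}\,\ell^{d+2}\,\mathrm H(\theta,\theta').
\end{equation}

Changing one coordinate of $\theta$ affects at most $k-1$ snapshots, and the $\chi^2$ divergence between each affected pair of marginals is at most $Ca^2\ell^{2s+d}$. If $k=1$, the two laws of the data coincide. If $k\ge2$, then $k-1\le Mh_0^2$ and $\ell^2\le2h_0^2$, so their relative entropy is at most $Ca^2MNh_0^{2s+d+2}=Ca^2$. By Assouad's lemma \cite[Theorem 2.12]{Tsy}, every estimator $\widehat\theta$ then satisfies $\max_\theta\E\,\mathrm H(\widehat\theta,\theta)\ge cK$.

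Given $\widehat P$, let $\widehat\theta$ minimize $\W(\widehat P,P_\theta)$. Then $\W(P_{\widehat\theta},P_\theta)\le2\W(\widehat P,P_\theta)$, and \eqref{eq:sep} gives $\mathcal R(\Ws)\ge\mathcal R(\W)\ge ch^{s+1}$. The same argument with \eqref{eq:sep2} proves the bound for the drift.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For regular gradient diffusions on the torus, the map from marginals to path laws is bi-Lipschitz in the Wasserstein metric. In this metric, recovering trajectories therefore adds no statistical cost to estimating the marginals, even though recovering the drift does.

Several questions remain open. Our proof uses the flatness of the torus, whereas the identifiability theorem of \cite{LZKS} holds on compact manifolds. The least regularity needed for Lipschitz stability lies between one and three derivatives. We have not optimized the logarithms for the uniform cost or the dependence of the constants on the dimension. Finally, our estimator is defined by minimum distance and we make no claim about its computational cost. We do not know whether the entropy-minimizing estimators of \cite{LZKS,CZHS} attain the Wasserstein rate of \Cref{thm:minimax}.

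\appendix

\section{A coupling lemma for \Cref{thm:main}}
The following is a path-space form of the bound on $W_2$ by a negative Sobolev norm \cite{Pey}, proved with Moser's flow \cite{Mos}.

\begin{lemma}\label{lem:flux}
Suppose that $P$ and $P'$ have density at least $b>0$ with respect to the law of $X|_{[0,1]}$ on $C([0,1];\T)$. Let $Z$ be a continuous $\R^d$-valued process on $[0,1]$ with $\E\sup_t|Z_t|^2<\infty$. If \eqref{eq:flux} holds for all cylindrical $G$ with times in $[0,1]$, then
\[
\W(P,P')^2\le b^{-1}\E\int_0^1|Z_t|^2\dd t,\qquad\Ws(P,P')^2\le b^{-1}\E\sup_t|Z_t|^2 .
\]
\end{lemma}
\begin{proof}
Fix $m$, and let $\mathbf X$ and $\mathbf Z$ be the vectors of values of $X$ and $Z$ at times $1/m,\dots,1$. On $(\R^d)^m$, use either $\norm z^2=m^{-1}\sum_j|z_j|^2$ or $\norm z=\max_j|z_j|$, and give $(\T)^m$ the induced distance.

Convolve the grid marginals of $P$ and $P'$, the law of $\mathbf X$, and the vector measure $\E[\mathbf Z\,\mathbf 1_{\{\mathbf X\in\cdot\}}]$ with the heat kernel of $(\T)^m$ at time $\kappa>0$. Call the resulting smooth densities $\mu_0$, $\mu_1$, $\nu$ and $J$. By \eqref{eq:flux}, the interpolation $\mu_\theta=(1-\theta)\mu_0+\theta\mu_1$ satisfies $\partial_\theta\mu_\theta+\Div J=0$. Also $\mu_\theta\ge b\nu>0$.

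The flow of the smooth field $J/\mu_\theta$ thus transports $\mu_0$ to $\mu_1$. Its mean squared displacement is at most
\[
\int_0^1\!\!\int\frac{\norm J^2}{\mu_\theta}\dd x\dd\theta\le b^{-1}\int\norm{J/\nu}^2\nu\dd x\le b^{-1}\E\norm{\mathbf Z}^2 .
\]
The last step is Jensen's inequality, since $J/\nu$ is the conditional expectation of $\mathbf Z$ given the position in $(\T)^m$ of $\mathbf X$ plus independent noise. Letting $\kappa\to0$ gives the same bound for the grid marginals themselves.

Extend an optimal coupling of these marginals to paths by sampling from the conditional laws of $P$ and $P'$ given the grid values. The distance between two paths differs from its grid version by at most the sum of their moduli of continuity at scale $1/m$. These moduli are bounded and tend to zero. Dominated convergence as $m\to\infty$ proves both claims.
\end{proof}

\section{Failure of Lipschitz stability for rough potentials}
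The obstruction below is the classical reduction of diffusivity in periodic homogenization.

\begin{proposition}\label{prop:rough}
Let $0\le s<1$ and $1/h\in\mathbb N$. Let $P^h$ be the stationary solution of \eqref{eq:sde} with $\Psi=h^s\cos(x_1/h)$, and let $P^0$ be stationary Brownian motion. Then $\Psi$ and $\log\rho$ are bounded in $C^s$ uniformly in $h$, but for small $h$,
\[
\D(P^h,P^0)\le Ch^{1+s},\qquad\W(P^h,P^0)\ge ch^{2s}.
\]
\end{proposition}
\begin{proof}
Only the first coordinate matters, so take $d=1$. Let $z_\pm=\int e^{\pm\Psi}\dd x\ge1+ch^{2s}$, so that $\rho=e^{-\Psi}/z_-$. The $C^s$ bounds are immediate. The function $\rho-1$ is $O(h^s)$ and has mean zero over each period of length $2\pi h$. Monotone rearrangement within each period gives the bound on $\D$.

Define $\phi$ by $\phi(0)=0$ and $\phi'=e^\Psi/z_+$. Then $|\phi(x)-x|\le Ch^{1+s}$. Along the path lifted to $\R$, the process $\phi(x_t)$ is a martingale with quadratic variation $2\int\phi'(x_t)^2\dd t$. Put
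\[
D=\int\phi'^2\rho\dd x=(z_+z_-)^{-1}\le1-ch^{2s}.
\]
The equation $(\rho\chi')'=\rho(\phi'^2-D)$ has a $2\pi h$-periodic solution with $|\chi|+|\chi'|\le Ch^{1+s}$, because its right side is $O(h^s)$ with mean zero. By It\^o's formula, the process
\[
Y_t=e^{i(\phi(x_t)-\phi(x_0))}\big(1+\chi(x_t)\big)
\]
has drift $-DY_t+O(h^{1+s})$. Hence $\E\cos(x_t-x_0)=e^{-Dt}+O(h^{1+s})$ for $t\le1$.

The functional $\int_0^{1/2}\cos(x_{t+1/2}-x_t)\dd t$ is $1$-Lipschitz for the $L^2$ distance on paths. By stationarity, its means under $P^h$ and $P^0$ differ by $\frac12(e^{-D/2}-e^{-1/2})+O(h^{1+s})$. Since $2s<1+s$, this is at least $ch^{2s}$ for small $h$.
\end{proof}

\end{document}
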